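\documentclass[pmlr]{jmlr}

\title[Large-scale properties cannot be tested]{Large-scale properties of stationary random graphs cannot be tested}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\cG{\mathcal G}
\def\cS{\mathcal S}
\def\cE{\mathcal E}
\def\cQ{\mathcal Q}
\def\E{\mathbb E}
\def\I{\mathbb I}
\def\T{\mathbb T}
\def\dist{\operatorname{dist}}

\begin{document}
\maketitle

\begin{abstract}
Ryabko (2017) introduced hypotheses testing on stationary infinite random graphs and asked which graph properties admit consistent tests. This paper gives the answer for all Borel properties preserved by quasi-isometries. Unless such a property holds for every stationary ergodic graph or for none, the worst-case asymptotic errors of any sequence of tests add up to at least 1, whatever the sampling scheme. Likewise, every consistently estimable quasi-isometry invariant is constant. The proof rests on an approximation theorem: every stationary random graph of bounded degree is a local limit of stationary graphs quasi-isometric to a tree or, more generally, to any prescribed non-amenable Cayley graph.
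\end{abstract}

\section{Introduction}
Many questions about a very large network concern its overall shape. Is it tree-like? Does it expand? Does a random walk on it keep coming back? The answers do not change if links are subdivided, if neighbouring nodes are merged into small groups, or if bounded shortcuts are added. In geometric terms, they are invariant under {\em quasi-isometries}. Such {\em large-scale} properties are attractive to a statistician, since they do not depend on the conventions by which the data were turned into a graph.

A framework in which they can be put to a test was proposed by \citet{Ryabko17}. An infinite graph is explored along a random walk, and its distribution is only assumed to be stationary and ergodic. That work gives a criterion for the existence of a consistent test, and uses it to test hypotheses defined by forbidden neighbourhoods. The first problem it leaves open is to determine which other graph properties are testable. It also raises the question of other sampling schemes.

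The purpose of the present paper is to show that these positive results extend to {\em no large-scale property at all}. Let $H_0$ consist of the stationary ergodic distributions whose graphs have the property, and $H_1$ of the remaining ones. If neither set is empty, then every sequence of tests $\psi_n$ satisfies
\begin{equation}\label{eq:main}
 \sup_{\mu\in H_0}\limsup_{n\to\infty}\mu(\psi_n=1)+\sup_{\mu\in H_1}\limsup_{n\to\infty}\mu(\psi_n=0)\ \ge\ 1
\end{equation}
(Theorem~\ref{th:main}). The value 1 is attained by tossing a coin. The limits are taken before the suprema, so the sample size may depend on the distribution. The tests may explore the graph adaptively and for any finite time. The statement holds for every degree bound $M\ge3$, and it has a counterpart for estimation.

For a familiar property, such as recurrence, one can mislead a test by attaching large finite graphs to an infinite one. This does not suffice for arbitrary properties, because finite graphs imitate only some stationary graphs. They miss all the non-reversible ones and, since the Aldous--Lyons conjecture is false \citep{BCLV,BCV}, some reversible ones too. The main step is therefore to find a replacement for finite graphs. We show that {\em every} stationary graph is a limit of stationary graphs quasi-isometric to the 3-regular tree, or to any other given non-amenable transitive graph (Theorem~\ref{th:dense}). One consequence is that a level-$\alpha$ test of transience, or of hyperbolicity, has power at most $\alpha$ against every stationary ergodic alternative.

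\noindent{\bf Related work: observable invariants.} For time series, \citet{OW} proved that entropy is essentially the only isomorphism invariant that can be estimated consistently, and \citet{GH} extended this to smaller classes of processes. Theorem~\ref{th:main} is a geometric analogue, in which no invariant survives. The use of Baire category in such questions goes back to \citet{LS} and \citet{DP}, and that of dense hypotheses to \citet{BaS}. Linking many copies of a graph in order to mislead a random walk is used for finite graphs by \citet{BOP}.

\noindent{\bf Related work: approximation.} The results closest to Theorem~\ref{th:dense} use amenability of the Poisson boundary. \citet{BHT} prove that ergodic measures are dense among the stationary measures of a shift over a fixed group. \citet{FvL} show that a stationary graph can be cut into finite pieces along a stationary set of small probability, which suggests the tree case of our theorem. Neither work prescribes the geometry of an approximating graph, and our proof uses neither. The reversible version of Theorem~\ref{th:dense} is false: reversible graphs quasi-isometric to trees are treeable \citep{CPTT} and hence limits of finite graphs \citep{EL}, so they cannot approximate a counterexample to the Aldous--Lyons conjecture.

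\section{Setup: Stationary graphs and large-scale invariants}\label{s:setup}
We follow \citet{BC} and \citet{Ryabko17}. Fix $M\ge3$. Graphs are simple, undirected and connected, have at least one edge and, unless stated otherwise, have degrees at most $M$. A {\em network} is a graph whose vertices carry marks from a fixed finite set. Vertices added in our constructions receive one fixed mark. The space $\cG_*$ of isomorphism classes of rooted networks $(G,o)$ is compact. Distributions on it converge if, for every $r$, the distributions of the ball $B_G(o,r)$ converge. This is the topology of the distributional distance, and it is compact as well.

Let $O_0=o,O_1,\dots$ be the simple random walk, and let $\mu P$ be the distribution of $(G,O_1)$ when $(G,o)$ has distribution $\mu$. The map $\mu\mapsto\mu P$ is affine and continuous. Call $\mu$ {\em stationary} if $\mu P=\mu$. Writing $\hat\mu$ for $\mu$ weighted by $1/\deg o$, this means that
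\begin{equation}\label{eq:stat}
 \int\sum_{x\sim o}\big(f(G,x)-f(G,o)\big)\,d\hat\mu=0\quad\text{for all bounded Borel }f.
\end{equation}
The distribution is {\em reversible} if $(G,O_0,O_1)$ and $(G,O_1,O_0)$ have the same law.

We use the following standard facts. They also hold when vertices carry extra labels from a finite set.
\begin{itemize}
\item A stationary $\mu$ is {\em ergodic} if and only if every Borel event that does not depend on the root has probability 0 or 1, and if and only if $\mu$ is an extreme stationary distribution. In this case, any stationary distribution bounded by a multiple of $\mu$ equals $\mu$.
\item Every stationary distribution is a mixture of ergodic ones.
\item Every non-empty compact convex set of distributions that is preserved by $P$ contains a stationary one.
\end{itemize}
Denote $\cS$ and $\cE$ the sets of stationary and of stationary ergodic distributions on {\em infinite} networks. The set $\cE$ consists of the extreme points of the compact set $\cS$, so it is a $G_\delta$ \citep{Phelps}. Hence the Baire category theorem holds in every closed subset of $\cE$.

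On finite networks, an ergodic distribution is a single network with the root chosen proportionally to the degree. Limits of mixtures of such distributions are called {\em sofic}.

If a stationary network has a distinguished set of vertices $N$, then
\begin{equation}\label{eq:near}
 \mu\big(\dist(o,N)\le r\big)\le (r+1)M^r\mu(o\in N).
\end{equation}
Indeed, on the event on the left, one of $O_0,\dots,O_r$ is in $N$ with probability at least $M^{-r}$.

The next lemma is a form of Milman's converse to the Krein--Milman theorem.

\begin{lemma}\label{l:sel}
Let $\mu\in\cE$. Let $C_j$ be sets of distributions such that all limit points of all sequences $\pi_j\in C_j$ are stationary. If $\nu_j\to\mu$, where $\nu_j$ is in the closed convex hull of $C_j$, then $\pi_j\to\mu$ for some $\pi_j\in C_j$.
\end{lemma}
\begin{proof}
We may assume that $\nu_j$ is the mean of a finitely supported probability measure $W_j$ on $C_j$. Any limit point of $(W_j)$ has mean $\mu$ and is supported on stationary distributions. Since $\mu$ is extreme, this limit point is $\delta_\mu$. Thus $W_j\to\delta_\mu$.
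\end{proof}

A map $\phi$ from one graph to another is a {\em quasi-isometry} if, for some $c$, every vertex of the second graph is within distance $c$ of the image, and
$$c^{-1}\dist(x,y)-c\le\dist(\phi(x),\phi(y))\le c\dist(x,y)+c\quad\text{for all }x,y.$$
For example, all regular trees of degree at least 3 are quasi-isometric to the 3-regular tree $\T$.

\begin{definition}[large-scale invariants]
A {\em large-scale invariant} is a Borel map $J$ from infinite rooted networks to a separable metric space that takes equal values on networks whose graphs are quasi-isometric. A {\em large-scale property} is an invariant with values in $\{0,1\}$.
\end{definition}
Under any $\mu\in\cE$ such an invariant is almost surely constant. Its value is denoted $J(\mu)$.

\section{Sampling, tests and estimators}
Since we are after a lower bound, we allow very general sampling. A {\em procedure} starts at the root and repeatedly queries a vertex it has already discovered, learning its mark and its neighbours (listed in random order). It may be randomized and adaptive. It must stop and give an output almost surely, under each of the distributions considered. A {\em test} is a procedure with output in $\{0,1\}$.

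\begin{lemma}\label{l:cont}
For every procedure $\psi$ and every measurable $f$ with values in $[0,1]$, the map $\mu\mapsto\E_\mu f(\psi)$ is continuous on the set of distributions under which $\psi$ stops almost surely.
\end{lemma}
\begin{proof}
The contribution of the runs that only query vertices of $B_G(o,r)$ is a linear function of the distribution of $B_G(o,r+1)$. It increases to $\E_\mu f(\psi)$ as $r\to\infty$, so the latter is lower semicontinuous. The same applies to $1-f$.
\end{proof}

The tests $\psi_n^\alpha$ of \citet{Ryabko17} look at a neighbourhood of the first $n$ steps of the walk. They are called {\em consistent} if, for every $\alpha\in(0,1)$, they reject with probability at most $\alpha$ for all $n$ under $H_0$, and almost surely reject from some $n$ on under $H_1$. For such tests the left-hand side of~\eqref{eq:main} is at most $\alpha$.

\section{Approximation: Imitating a graph in a prescribed geometry}
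Fix $\mu\in\cE$. We shall choose one large ball in which the walk sees approximately $\mu$, and glue copies of this ball along a tree. Between the copies we insert ``funnels'', which make the walk move on from the boundary of one copy to the centre of another.

Throughout this section $R$ is a sufficiently large integer, and
$$m:=\lceil\sqrt R\,\rceil,\qquad \rho_\pm:=\frac1{M-1}\pm\frac1{R^2}.$$
Constants in $O(\cdot)$ depend only on $M$. For the elementary facts on electrical networks, see \citet[Chapter~2]{LP}.

Let $(G,a)$ be an infinite rooted network and $B:=B_G(a,R)$. An {\em exit} is an edge from $B$ to its complement. For $\rho\in[0,1)$, the {\em $\rho$-walk} starts at $a$ and moves like the simple random walk, with one exception: when it picks an exit, it stays in place with probability $\rho$ and dies otherwise. Let $g_\rho(x)$ be the expected time it spends at $x\in B$, and put
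$$T_\rho:=\sum_{x\in B}g_\rho(x),\qquad v_\rho(x):=g_\rho(x)/\deg_G x,\qquad V_\rho:=v_\rho(a).$$
Then $v_\rho$ is the voltage when a unit current enters at $a$ and each exit is replaced by a conductance $1-\rho$ to the ground.

\begin{lemma}\label{l:green}
For $\rho\le3/4$ we have $T_\rho\ge R$ and $V_\rho\le2\sqrt{T_\rho}$. Moreover, $g_\rho$ is non-decreasing in $\rho$, and $g_{\rho_+}\le2g_{\rho_-}$ on $B$.
\end{lemma}
\begin{proof}
The walk can die only at distance $R$ from $a$, so $T_\rho\ge R$. Considering one geodesic to an exit gives $v_\rho\le V_\rho\le R+4$. The voltage changes by at most 1 along an edge. Hence at least $V_\rho/2$ vertices of this geodesic have voltage at least $V_\rho/2$, and $T_\rho\ge V_\rho^2/4$.

Splitting the trajectories according to the number of attempted exits shows that $g_\rho(x)$ is a power series in $\rho$ with non-negative coefficients. Write $\rho_+=\rho_-^{1-\theta}(3/4)^\theta$, so that $\theta=O(R^{-2})$. We have $g_{3/4}(x)\le M(R+4)$ and, by following a geodesic, $g_{\rho_-}(x)\ge M^{-R}$. H\"older's inequality gives, for large $R$,
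$$\frac{g_{\rho_+}(x)}{g_{\rho_-}(x)}\le\Big(\frac{g_{3/4}(x)}{g_{\rho_-}(x)}\Big)^\theta\le\big(M^{R+1}(R+4)\big)^\theta\le2.$$
\end{proof}

\begin{lemma}[A representative ball]\label{l:ball}
There are infinite rooted networks $(G_R,a_R)$ for which
$$\pi_R:=\frac1{T_{\rho_-}}\sum_{x\in B_{G_R}(a_R,R)}g_{\rho_-}(x)\,\delta_{(G_R,x)}\ \longrightarrow\ \mu\qquad(R\to\infty).$$
They can be chosen from any event of $\mu$-probability 1 that does not depend on the root.
\end{lemma}
\begin{proof}
Let $x\sim y$, and let $p_{xy}$ be the probability that the simple random walk from $y$ hits $x$ within $m$ steps. Until it does, each step decreases its distance to $x$ with probability at least $1/M$, and otherwise increases this distance by at most 1. The walk on the integers that steps down with probability $1/M$ and up otherwise reaches 0 from 1 with probability $1/(M-1)$. The probability that it first does so after time $m$ is exponentially small in $m$. Therefore $p_{xy}\ge\rho_-$.

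This allows us to embed the $\rho_-$-walk in the simple random walk from $a$. Whenever the latter crosses an exit from $x$ to $y$, and no trial is in progress, start a {\em trial}. The trial ends on return to $x$ or after $m$ steps, whichever comes first. If it ends at $x$, declare it successful with probability $\rho_-/p_{xy}$. In all other cases it fails. Let $\sigma$ be the time at which the first failed trial ends, and put
$$\Gamma_{G,a}:=\E\sum_{n<\sigma}\delta_{(G,O_n)},\qquad\bar\Gamma_{G,a}:=\Gamma_{G,a}/\E\sigma.$$
Each trial succeeds with probability $\rho_-<1/2$, and deleting the trials leaves the $\rho_-$-walk. So $\Gamma_{G,a}$ equals $\sum_xg_{\rho_-}(x)\delta_{(G,x)}$ plus a measure of mass at most $2m$. As $T_{\rho_-}\ge R$, it is enough to find $\bar\Gamma_{G_R,a_R}\to\mu$.

Let $C_R$ be the set of all $\bar\Gamma_{G,a}$ with $(G,a)$ in the given event. Since $\sigma$ is a randomized stopping time, $\Gamma_{G,a}P-\Gamma_{G,a}$ is the distribution of $(G,O_\sigma)$ minus $\delta_{(G,a)}$. As $\E\sigma\ge R$, limit points of elements of $C_R$, as $R\to\infty$, are stationary.

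Now fix $R$ and draw $(G,o)$ from $\mu$. Apply the stopping rule repeatedly along the walk, each time centring the ball at the current vertex. This gives times $0=\sigma_0<\sigma_1<\cdots$. Whatever the past, the rule in progress stops within $2R+2m+1$ steps with probability at least $M^{-2R-1}/2$. By the strong Markov property and stationarity,
$$\sum_{i\ge0}\E\big[\I_{\sigma_i<n}\,\Gamma_{G,O_{\sigma_i}}\big]=n\mu+\zeta_n,$$
where the measure $\zeta_n$ accounts for the overshoot and has mass bounded in $n$. Normalizing and letting $n\to\infty$, we see that $\mu$ is in the closed convex hull of $C_R$. Lemma~\ref{l:sel} completes the proof.
\end{proof}

Take $(G,a)=(G_R,a_R)$ and turn its ball $B$ into a {\em block} as follows. Subdivide one edge $aa'$ by a vertex $s$, the {\em entrance}. Replace the outer endpoint of each exit by the root of a separate complete $(M-1)$-ary tree of depth $m$, a {\em funnel}. The vertices of depth $m$ in the funnels are the {\em outlets}; let $k\ge2$ be their total number. The entrance and the vertices of the funnels are called {\em new}.

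Let $\cQ_R$ be the set of rooted networks made of copies of the block, in which every outlet is joined by an edge to exactly one entrance, every entrance is joined to exactly one outlet, and the copies form a tree. Each vertex is labelled with its {\em name} in the block. Each copy has one parent, attached to its entrance, and $k$ children. A copy together with all its descendants is a {\em cone}; all cones are isomorphic.

Vertices of $B$ keep the degree they had in $G$, entrances have degree 3, outlets have degree 2, and the other funnel vertices have degree $M$. All graphs in $\cQ_R$ are quasi-isometric to $\T$. The set $\cQ_R$ is non-empty, compact and closed under moving the root, so it carries a stationary ergodic distribution.

\begin{proposition}\label{p:tree}
Let $\nu_R$ be any stationary distribution on $\cQ_R$. Then $\nu_R(o\text{ is new})=O(R^{-1/2})$. After forgetting the names, $\nu_R\to\mu$.
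\end{proposition}
\begin{proof}
{\em Step 1: return probabilities.} Send a unit flow from the entrance of a cone along a path of length at most $R+2$ to the root of one funnel. Split it evenly among the outlets of that funnel, and repeat in each child reached. The energy of this flow is at most $(R+4)\sum_{j\ge0}(M-1)^{-mj}\le2(R+4)$. Thus cones are transient, and the resistance $\Omega$ from the entrance to infinity is $O(R)$. The resistance from the root of a funnel to infinity, through that funnel, is
$$\omega=\sum_{i=1}^m(M-1)^{-i}+(M-1)^{-m}(1+\Omega)=\frac1{M-2}+O(R2^{-m}).$$
A walk that crosses an exit therefore comes back with probability $\rho:=\omega/(1+\omega)$, and $\rho\in[\rho_-,\rho_+]$ for large $R$.

{\em Step 2: the name of the root.} Start a walk at the entrance of a cone and kill it when it leaves the cone. Let $q_j(b)$ be the probability that at time $j$ it is at the vertex $b$ of the top block, and let $\gamma(b):=\sum_{j\ge0}q_j(b)<\infty$. Let $\lambda$ be the $\nu_R$-probability that the first step goes from an outlet to an entrance. We claim that
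\begin{equation}\label{eq:name}
 \nu_R(o\text{ has name }b)=\lambda\gamma(b).
\end{equation}
Let $A_n$ be the event that $O_n$ lies in the block of $O_0$ or in one of its ancestors. Each block on this line has a child off the line, and cones are transient. So, from any vertex of the line, the walk leaves the line for good within a bounded number of steps with probability bounded below. Hence $\nu_R(A_n)\to0$.

Outside $A_n$, the walk has entered the cone of the block of $O_n$ from its parent. Decomposing according to the last such entry and using stationarity, we get
$$0\le\nu_R(O_n\text{ has name }b)-\lambda\sum_{j<n}q_j(b)\le\nu_R(A_n).$$
This proves~\eqref{eq:name}. In particular, $\lambda>0$.

{\em Step 3: time in the ball.} The function $u:=\gamma/\deg$ is the voltage of a unit current entering at $s$, with the parent outlet and infinity grounded. We have $1/3\le u(s)\le1$, and so $u(a),u(a')\in[1/(3M),1]$. Also $v_\rho(a),v_\rho(a')\in[V_\rho/M,V_\rho]$. By Step~1, the value of $u$ at the root of a funnel attached to $x\in B$ is $\rho u(x)$. Therefore $u$ and $v_\rho$ are both harmonic for the $\rho$-walk on $B\setminus\{a,a'\}$. The maximum principle gives
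\begin{equation}\label{eq:comp}
 \frac{g_\rho(x)}{3MV_\rho}\le\gamma(x)\le\frac{Mg_\rho(x)}{V_\rho},\qquad x\in B.
\end{equation}

{\em Step 4: time in the funnels.} Let $I$ be the total current of $u$ through the exits. For $v_\rho$ this current is 1, so $I\le M/V_\rho$ by~\eqref{eq:comp}. Let $w_i$ be the sum of $u$ over the vertices of depth $i$ in the funnels of the block. Outlets have degree 2, so the definition of $\lambda$ and~\eqref{eq:name} give $\lambda=\lambda w_m$, that is, $w_m=1$. Conservation of current gives $(M-1)w_i-w_{i+1}=I$ for $i<m$. By downward induction, $w_i\le I+2^{i-m}$.

The sum of $\gamma$ over the new vertices is thus $O(m/V_\rho+1)$, while its sum over $B$ is at least $T_\rho/(3MV_\rho)$. By~\eqref{eq:name} and Lemma~\ref{l:green},
$$\nu_R(o\text{ is new})=O\big((m+V_\rho)/T_\rho\big)=O(R^{-1/2}).$$

{\em Step 5: the limit.} By~\eqref{eq:name}, \eqref{eq:comp} and Lemma~\ref{l:green}, every $x\in B$ satisfies
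$$\nu_R(o\text{ has name }x)\le3M^2g_\rho(x)/T_\rho\le6M^2g_{\rho_-}(x)/T_{\rho_-}.$$
Fix $r$. By Step~4 and~\eqref{eq:near}, with probability tending to 1 there is no new vertex within distance $r+1$ of the root. In that case, if the root has name $x$, its $r$-ball is isomorphic to $B_{G_R}(x,r)$. So $\nu_R(F)\le6M^2\pi_R(F)+o(1)$ for every event $F$ determined by the $r$-ball. By Lemma~\ref{l:ball}, every limit point of $(\nu_R)$ is bounded by $6M^2\mu$. Being stationary, it equals $\mu$.
\end{proof}

The proposition applies to {\em every} stationary distribution on $\cQ_R$, which allows us to replace the tree by other geometries. Recall that a locally finite graph is {\em non-amenable} if, for some $h>0$, every finite set of vertices $A$ has at least $h|A|$ neighbours outside $A$.

\begin{theorem}[Approximation in a prescribed geometry]\label{th:dense}
Let $Z$ be a non-amenable vertex-transitive graph of any finite degree. Every $\mu\in\cE$ is a limit of distributions in $\cE$ whose graphs are almost surely quasi-isometric to $Z$. The same holds with $\cS$ in place of $\cE$.
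\end{theorem}
\begin{proof}
The second statement follows from the first by taking mixtures. Let $\mu\in\cE$, fix $R$, and let $L\ge1$. Choose $D$ with $(1+h)^D\ge k^L$. The $D$-neighbourhood of any finite set $A$ in $Z$ has at least $k^L|A|$ vertices. By Hall's theorem, there are pairwise disjoint sets $S_z\subset B_Z(z,D)$, one for each vertex $z$, each of size $k^L$. (This use of Hall's theorem is standard; see \citealp{Whyte}.)

Build a network $Y_L$ as follows. Replace each vertex $z$ by a path with $\deg z+2$ vertices, and attach the edges of $Z$ at $z$ to distinct interior vertices of this path. Join the first vertex of the path to the entrance of a separate cone, truncated to $L$ generations. Join the $k^L$ free outlets of this cone bijectively to the last vertices of the paths indexed by $S_z$. All degrees are at most $M$. Label each path vertex by its position in its path.

Collapsing the path and the cone of $z$ to $z$ is a quasi-isometry from $Y_L$ onto $Z$. Let $\mathcal Y_L$ be the closure of the set of all rootings of $Y_L$. Every graph in $\mathcal Y_L$ is quasi-isometric to $Z$. Indeed, one can compose the collapsing map with automorphisms of $Z$ so that the roots go to one fixed vertex, and then pass to a diagonal limit. The set $\mathcal Y_L$ is compact and closed under moving the root, so it carries a stationary distribution $\nu_{R,L}$.

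Let $\Sigma$ be the set of path vertices and $\Sigma'$ the set of first vertices. Cones are transient, so there is a $c>0$, independent of $L$, such that a walk started in $\Sigma'$ avoids $\Sigma$ at times $1,\dots,L$ with probability at least $c$. The events
$$\{O_t\in\Sigma',\ O_{t+1},\dots,O_{t+L}\notin\Sigma\},\qquad 0\le t<L,$$
are disjoint. Hence $\nu_{R,L}(o\in\Sigma')\le1/(cL)$. By~\eqref{eq:near}, under any limit point of $\nu_{R,L}$ as $L\to\infty$ there are almost surely no path vertices. Such a limit point is therefore a stationary distribution on $\cQ_R$.

By Proposition~\ref{p:tree}, we can choose $L(R)$ so that $\nu_{R,L(R)}\to\mu$ after forgetting the labels. Finally, apply Lemma~\ref{l:sel} to the sets of ergodic distributions on $\mathcal Y_{L(R)}$, again with the labels forgotten.
\end{proof}

Some assumption on $Z$ is needed. If $Z$ has subexponential growth, then all stationary graphs quasi-isometric to it are reversible \citep[Proposition~3.5 and Theorem~4.4]{BC}, and so are their limits.

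\section{Products of stationary graphs}
A stationary graph need not be quasi-isometric to a transitive one. To handle an arbitrary graph $G$, we shall compare both $G$ and $\T$ with the Cartesian product $G\times\T$. This calls for a version of the product that respects the degree bound, and in which the walk can be made to spend almost all its time in either factor.

A {\em ported distribution} is a stationary ergodic distribution $\mu$ of a finite or infinite network $G$ with a set $N_G$ of {\em ports}. Ports must have degree less than $M$, and every vertex must be within a non-random distance of $N_G$. Put $p(\mu):=\mu(o\in N_G)$, which is positive by~\eqref{eq:near}.

For example, let $\mu$ be any ergodic distribution. Subdivide every edge, declare the midpoints to be ports, and with probability $1/2$ move the root to the midpoint of $O_0O_1$. The result is stationary, because both $(G,O_0)$ and $(G,O_1)$ have distribution $\mu$. It is a ported distribution, which we denote $\mu'$. Subdivision does not change the quasi-isometry class.

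Given two networks with ports, define $G\boxtimes K$ to have the vertices $(x,y,1)$ with $x\in G$, $y\in N_K$, and $(x,y,2)$ with $x\in N_G$, $y\in K$. For each $y\in N_K$ the vertices $(\cdot,y,1)$ form a copy of $G$. For each $x\in N_G$ the vertices $(x,\cdot,2)$ form a copy of $K$. In addition, $(x,y,1)$ is joined to $(x,y,2)$ whenever both $x$ and $y$ are ports. The network is connected and its degrees are at most $M$.

Every vertex of $G\boxtimes K$ is within a bounded distance of a vertex whose two coordinates are ports. Between two such vertices, the distances in $G\boxtimes K$ and in $G\times K$ differ by at most 3. Thus $G\boxtimes K$ is quasi-isometric to $G\times K$.

For ported $\mu$ and $\kappa$, consider the measure $\hat\mu\times\hat\kappa$ on pairs $(G,x),(K,y)$. Map its restriction to $\{y\in N_K\}$ to $(G\boxtimes K,(x,y,1))$, map its restriction to $\{x\in N_G\}$ to $(G\boxtimes K,(x,y,2))$, and let $\hat\nu$ be the sum of the two images. Define $\mu\boxtimes\kappa$ as $\hat\nu$ weighted by the degree of the root and normalized.

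\begin{proposition}\label{p:prod}
\begin{itemize}
\item[(i)] The distribution $\mu\boxtimes\kappa$ is stationary and ergodic, and depends continuously on the ported distributions $\mu$ and $\kappa$.
\item[(ii)] If $\mu_j\to\eta$ after forgetting the ports, and $p(\mu_j)\to0$, then $\mu_j\boxtimes\kappa\to\eta$ for every ported $\kappa$.
\end{itemize}
\end{proposition}
\begin{proof}
We check~\eqref{eq:stat} for $\hat\nu$. The edges inside copies of $G$ contribute 0, by~\eqref{eq:stat} for $\mu$ with $(K,y)$ fixed. So do the edges inside copies of $K$. The contributions of the joining edges cancel, since their two endpoints receive the same measure.

An event concerning $G\boxtimes K$ that does not depend on its root depends on neither $x$ nor $y$. It is trivial by Fubini's theorem and the ergodicity of $\mu$ and $\kappa$. Continuity holds because an $r$-ball of the product is determined by the $r$-balls of the factors.

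For (ii), consider $\mu_j\boxtimes\kappa$ before normalization. On the roots $(x,y,1)$ with $\dist(x,N_G)>r$, the $r$-ball is $B_G(x,r)$, and $(G,x)$ is distributed according to the restriction of $\mu_j$ times the positive constant $\hat\kappa(y\in N_K)$. By~\eqref{eq:near}, all other roots have total mass at most a constant times $p(\mu_j)$, which tends to 0.
\end{proof}

\begin{corollary}\label{c:sofic}
Let $J$ be a large-scale invariant and $\mu\in\cE$. Every sofic $\eta\in\cE$ is a limit of distributions $\eta_j\in\cE$ with $J(\eta_j)=J(\mu)$. If $\mu$ is sofic, the $\eta_j$ can be taken sofic.
\end{corollary}
\begin{proof}
By Lemma~\ref{l:sel}, $\eta$ is a limit of single finite networks, whose sizes necessarily tend to infinity. In each of them subdivide one edge, and make the added vertex the only port. This gives ported $\kappa_j\to\eta$ with $p(\kappa_j)\to0$. Then $\eta_j:=\kappa_j\boxtimes\mu'\to\eta$, and a finite factor does not change the quasi-isometry class. If $\mu$ is a limit of finite networks $\mu_i$, then $\eta_j$ is the limit of the finite networks $\kappa_j\boxtimes\mu_i'$.
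\end{proof}

\section{Testing: The lower bound}
\begin{proposition}\label{p:two}
Let $J$ be a large-scale invariant that is not constant on $\cE$. Then there are values $\xi_0\ne\xi_1$ and a non-empty relatively closed set $F\subset\cE$ in which both $\{J=\xi_0\}$ and $\{J=\xi_1\}$ are dense.
\end{proposition}
\begin{proof}
Put $\xi_0:=J(\T)$. Let $\tau$ be the ported distribution obtained from $\T$ by subdividing twice, where only the vertices added by the first subdivision are ports. Let $\tau_j$ be obtained in the same way from finite connected cubic graphs whose girths tend to infinity. Then $\tau_j\to\tau$.

{\em Case 1: some ported $\mu$ on infinite networks has $\xi_1:=J(\mu\boxtimes\tau)\ne\xi_0$.} We take $F=\cE$. Given $\eta\in\cE$, Proposition~\ref{p:tree} provides ergodic $\nu_R\to\eta$ with $J(\nu_R)=\xi_0$. Declare the outlets to be ports. Then $p(\nu_R)\to0$, so $\nu_R\boxtimes\mu\to\eta$ by Proposition~\ref{p:prod}. Under both $\nu_R\boxtimes\mu$ and $\mu\boxtimes\tau$, the graph is quasi-isometric to $G\times\T$, where $G$ is the factor coming from $\mu$. Hence $J(\nu_R\boxtimes\mu)=\xi_1$. Both values are thus taken arbitrarily close to $\eta$.

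{\em Case 2: $J(\mu\boxtimes\tau)=\xi_0$ for every ported $\mu$ on infinite networks.} Let $\xi_1\ne\xi_0$ be a value of $J$ on $\cE$. Let $A$ be the set of those $\mu\in\cE$ with $J(\mu)=\xi_1$ for which there is a $D$ such that, almost surely, every vertex is within distance $D$ of a vertex of degree less than $M$. Subdivision shows that $A$ is not empty. Let $F$ be its closure in $\cE$. It remains to approximate each $\mu\in A$ by elements of $F$ with $J=\xi_0$.

Fix $\mu\in A$ and $L\ge1$. Call a set of vertices {\em admissible} if its elements have degree less than $M$, their pairwise distances exceed $L$, and every vertex is within distance $L+D$ of the set. These conditions are closed and do not involve the root. A greedy choice gives an admissible set $\mu$-almost surely. So the distributions of networks with an admissible set that have marginal $\mu$ form a non-empty compact convex set, which is preserved by $P$. It contains a stationary distribution. Since $\mu$ is extreme, almost every ergodic component of the latter has marginal $\mu$. Let $\mu_L$ be such a component, with the admissible set as its ports.

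On an infinite graph with degrees at most $M$, the $n$-step return probabilities are $O((n+1)^{-1/2})$ \citep[Chapter~6]{LP}. In $L$ steps the walk meets at most one port, so it visits ports $O(\sqrt L)$ times in expectation. By stationarity, $p(\mu_L)=O(L^{-1/2})$. Hence $\mu_L\boxtimes\tau\to\mu$, and $J(\mu_L\boxtimes\tau)=\xi_0$ by assumption.

Finally, $\mu_L\boxtimes\tau=\lim_j\mu_L\boxtimes\tau_j$, and each $\mu_L\boxtimes\tau_j$ belongs to $A$. Indeed, the finite factor does not change the quasi-isometry class, and the vertices added by the second subdivision keep degree 2 in the product. Thus $\mu_L\boxtimes\tau\in F$.
\end{proof}

\begin{theorem}[No large-scale invariant is observable]\label{th:main}
Let $J$ be a large-scale invariant that is not constant on $\cE$.
\begin{itemize}
\item[(i)] No sequence of procedures converges in probability to $J(\mu)$ for every $\mu\in\cE$.
\item[(ii)] If $J$ is a property and $H_i:=\{\mu\in\cE:J(\mu)=i\}$, then every sequence of tests satisfies~\eqref{eq:main}.
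\end{itemize}
The theorem remains true if $\cE$ is replaced throughout by the set of its sofic elements.
\end{theorem}
\begin{proof}
Take $F$, $\xi_0$ and $\xi_1$ from Proposition~\ref{p:two}. In the sofic case, use Corollary~\ref{c:sofic} instead, with $F$ the closed set of all sofic elements of $\cE$.

(i) Suppose that $\psi_n$ is such a sequence. Take a continuous $f$ with values in $[0,1]$ such that $f(\xi_0)=0$ and $f(\xi_1)=1$. The functions $\varphi_n(\mu):=\E_\mu f(\psi_n)$ are continuous by Lemma~\ref{l:cont}, and they converge pointwise to $f(J(\mu))$. So $F$ is covered by the countably many closed sets
\begin{equation}\label{eq:baire}
 \bigcap_{n\ge l}\{\varphi_n\le t_0\},\qquad\bigcap_{n\ge l}\{\varphi_n\ge t_1\},\qquad l=1,2,\dots,
\end{equation}
with $t_0=2/3$ and $t_1=1/3$. One of them has non-empty interior in $F$, and therefore meets both $\{J=\xi_0\}$ and $\{J=\xi_1\}$. This is impossible, since $\varphi_n$ tends to 0 on the former set and to 1 on the latter.

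(ii) Put $\varphi_n(\mu):=\mu(\psi_n=1)$. If~\eqref{eq:main} fails, there are $t_0<t_1$ such that $\limsup\varphi_n<t_0$ on $H_0$ and $\liminf\varphi_n>t_1$ on $H_1$. The sets~\eqref{eq:baire} again cover $F$. Those of the first kind miss $H_1$, and those of the second kind miss $H_0$. So all of them have empty interior in $F$, which contradicts the Baire category theorem.
\end{proof}

When the Type I error is bounded uniformly, the obstruction is present at every sample size.

\begin{corollary}[Tests without power]\label{c:power}
Let $J$ be a large-scale property with $H_0\ne\emptyset$, and let $\psi$ be a test with $\mu(\psi=1)\le\alpha$ for all $\mu\in H_0$. Then $\eta(\psi=1)\le\alpha$ for every sofic $\eta\in\cE$. If $J=0$ on the graphs quasi-isometric to some non-amenable transitive graph, then $\eta(\psi=1)\le\alpha$ for {\em every} $\eta\in\cE$.
\end{corollary}
\begin{proof}
By Corollary~\ref{c:sofic} and Theorem~\ref{th:dense} respectively, $\eta$ is in the closure of $H_0$. Apply Lemma~\ref{l:cont}.
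\end{proof}

\section{Some examples, and an exception for planar graphs}
Recurrence, amenability, polynomial growth, Gromov hyperbolicity and having one end are all large-scale properties of bounded-degree graphs. Each of them holds for some, but not all, of the line, the hexagonal lattice and $\T$. These three graphs are sofic. So none of the properties can be tested, even if the graph is known to be a limit of finite ones, and the number of ends cannot be estimated.

The second part of Corollary~\ref{c:power} applies to the null hypotheses of transience, non-amenability and hyperbolicity, with $Z=\T$. It also applies to having one end, with $Z=\T\times\T$.

Theorem~\ref{th:main} does depend on the generality of the alternative. Among planar graphs, recurrence becomes testable. This is a consequence of two known results. The criterion of \citet{Ryabko17} states that $H_0\subset\cE$ has a consistent test against its complement if and only if, for each distribution in the closure of $H_0$, almost all ergodic components belong to $H_0$. The theorem of \citet{BS} states that limits of random finite planar graphs of uniformly bounded degree, with a uniform root, are almost surely recurrent. Weighting the root by its degree does not affect this conclusion.

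\begin{proposition}
Let $H_0$ consist of those $\mu\in\cE$ whose graphs are almost surely planar and recurrent. Then $H_0$ has a consistent test against $\cE\setminus H_0$.
\end{proposition}
\begin{proof}
Planarity passes to limits. By the two results just quoted, it is enough to show that each $\mu\in H_0$ is a limit of stationary distributions on finite planar networks. Take planar $(G_R,a_R)$ from Lemma~\ref{l:ball}. Write $T:=T_{\rho_-}$ and $v:=v_{\rho_-}$, with $v=0$ outside $B$.

Let $\varepsilon_n(G,x)$ be the maximum, over $y\sim x$, of the probability that the walk from $y$ does not hit $x$ within $n$ steps. This is a continuous function, and it decreases to 0 $\mu$-almost surely. If $x$ is farther than $n+1$ from the complement of $B$, then superharmonicity gives $v(y)\ge(1-\varepsilon_n(G_R,x))v(x)$ for all $y\sim x$. From any other vertex of $B$, the $\rho_-$-walk dies within $n+1$ steps with probability at least $M^{-n-1}/2$. Its expected time at these vertices is thus at most some $c_n$ independent of $R$. Consequently,
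$$\sum_{\text{edges }xy}|v(x)-v(y)|\le T\int\varepsilon_n\,d\pi_R+c_n.$$
Letting $R\to\infty$ and then $n\to\infty$, we see that the left-hand side is $o(T)$.

This side equals $\int_0^\infty|\partial U_t|\,dt$, where $U_t:=\{v>t\}$ and $\partial$ denotes the edge boundary. On the other hand,
$$T\pi_R=\int_0^\infty\sum_{x\in U_t}\deg(x)\,\delta_{(G_R,x)}\,dt.$$
In each term, replace $G_R$ by the component of $x$ in the subgraph induced on $U_t$, and the degree by the degree in this component. After normalization, this gives a stationary distribution on finite planar networks. For fixed $r$, the replacement alters the $r$-balls of at most a constant times $|\partial U_t|$ vertices. So these distributions have the same limit as $\pi_R$, namely $\mu$.
\end{proof}

\section{Discussion}
Under stationarity and ergodicity alone, every non-trivial testable hypothesis must distinguish between some graphs of the same large-scale shape. Neither a better sampling scheme nor a purely asymptotic notion of consistency removes this restriction. Several questions are left open.

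The first concerns {\bf reversible graphs}, which correspond to the unimodular networks of \citet{AL}. Theorem~\ref{th:main} covers the larger class of stationary graphs and the smaller class of sofic ones. For reversible graphs, it only shows that a consistently estimable invariant is constant on the sofic ones. Whether it has to be constant on all of them is a large-scale version of the Aldous--Lyons question.

The second is to find all {\bf geometries that can imitate every graph}. Among transitive graphs, Theorem~\ref{th:dense} holds in the non-amenable case, while subexponential growth allows only reversible limits. Amenable graphs of exponential growth are not covered.

Finally, one can ask which {\bf restricted alternatives} make large-scale questions answerable. Planarity does so for recurrence. It would be useful to know other qualitative assumptions with this effect, especially ones that are plausible for the networks met in applications.

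\end{document}
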